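\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp limits to uniqueness for a Riccati system]
{Sharp limits to uniqueness for the Riccati system of evolution equations with nonlocal inputs}
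\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49N10, 35R09; 93C23, 49N35, 47B10}

\begin{abstract}
We study the Riccati-type system that Acquistapace and Bucci associate with the finite horizon linear quadratic problem for $w'=Aw+Bu+k*Bu$, with bounded control and observation operators and a real kernel $k\in L^2$.
The optimal cost operator is its only non-negative solution.
We show that, for all such data, non-negativity cannot be weakened to $P\ge-\eps I$ for any $\eps>0$.
There are other solutions arbitrarily close to the optimal one, uniformly in time, in the operator norm and even in any given Schatten class of exponent greater than $1/2$.
From some initial states their feedback laws yield no square integrable control.
At the exponent $1/2$ we prove a universal lower bound for the distance.
We also find the exact uniqueness thresholds for solutions with a countable singular set, and for lower bounds on the diagonal of the memory block.
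\end{abstract}

\maketitle

\section{Introduction}
This article concerns the finite horizon linear quadratic (LQ) problem for evolution equations in Hilbert spaces with memory of the control.
Acquistapace and Bucci \cite{AB} represent the optimal control in closed-loop form by means of three operators $P_0,P_1,P_2$, which solve a coupled system of quadratic equations.
The synthesis is determined by that system only within a class where it has one solution.
We ask how large such a class can be.

For systems with memory of the state, a feedback formula based on a Fredholm equation was given in \cite{PY}.
Riccati-type systems were then obtained in \cite{Pa} in finite dimensions and in \cite{AB0} in Hilbert spaces.
For memory of the inputs, uniqueness is stated in \cite[Theorem~1.5, S6]{AB} among triplets with $P_0$ and $P_2$ non-negative, and the same class is used in the later extension to parabolic boundary control \cite{AB2}.
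Theorem~4.1 of \cite{AB} and its proof assert more, namely uniqueness among all uniformly bounded solutions, of any sign.

We shall see that the first statement of \cite{AB} is true and that the second fails for every choice of the data.
When the cost does not involve the state, one can check directly that the system is solved both by zero and by
\begin{equation}\label{e:elementary}
P_0=0,\qquad P_1=0,\qquad P_2(t,p,q)=-\frac{T-t}{(T-p)(T-q)}\,I\quad(t<T).
\end{equation}
Here $P_2(t)$ has norm $t/T$ on $L^2(0,t;U)$, so the two solutions are at uniform distance $1$.
This suggests that the sign condition might at least be relaxed to $P_2\ge-\vartheta I$ with $\vartheta<1$.
We prove that this is so for solutions with countably many singular times.
Our main example shows that in general no $\vartheta>0$ is admissible: the optimal cost operator is not even an isolated solution.
In the scale of Schatten classes it becomes isolated exactly at the exponent $1/2$.

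Several ingredients have antecedents outside control theory.
With zero data the system reduces, up to time reversal, to the equation of self-reproducing Volterra kernels, which describe L\'evy's noncanonical representations of Brownian motion; see \cite{FWY,HHM} and the account in \cite{AW}.
It is known there that a nonzero kernel of this kind is not square integrable.
Kernels built from inverse Gramians, as are \eqref{e:elementary} and each single step of our construction, occur in \cite{HHM,AW}.
The link between such equations and triangular factorization is classical \cite{GK}.
That a causal isometry which is not onto might almost commute with all time truncations is suggested by the similarity theory of nests \cite{An,La,Da}.
We do not use that theory, since we need isometries that differ from the identity by a kernel satisfying a pointwise equation.
Finally, our lower bound is a time-varying relative of the estimate of a transfer function by the sum of its Hankel singular values \cite{Gl}.
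The matrices in our example reflect the failure of that estimate in the larger Schatten classes \cite{Pe}.

The argument has three steps:
\begin{itemize}
\item each solution gives a causal factorization of the cost, and it is the optimal one if the factor is onto on every interval;
\item the lower bounds follow from criteria for this surjectivity;
\item a recursion along a Cantor set gives causal isometries with small past-to-future blocks, and these are transferred to arbitrary data.
\end{itemize}

\subsection{The setting}
We work under the hypotheses of \cite{AB}.

\begin{assumptions}\label{a:basic}
$H$ and $U\ne\{0\}$ are separable complex Hilbert spaces, $0<T<\infty$, the operator $A$ generates a $C_0$-semigroup on $H$, $B\in\cL(U,H)$, $C\in\cL(H)$, and $k\in L^2(0,T;\mathbb R)$.
\end{assumptions}

Put $\cH=L^2(0,T;H)$ and $\cU=L^2(0,T;U)$.
For an interval $\Delta$, let $\cU_\Delta$ be the subspace of functions vanishing outside $\Delta$.
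The state space at time $s$ is $Y_s=H\times L^2(0,s;U)$.
Given $X=(x,\eta)\in Y_s$ and $u\in\cU_{[s,T]}$, let $\theta$ equal $\eta$ on $[0,s)$ and $u$ on $[s,T]$.
One minimizes
\[
J_s(u,X)=\int_s^T\big(\|Cw(t)\|^2+\|u(t)\|^2\big)\,dt,
\]
where $w$ is the mild solution of
\[
w'=Aw+Bu+\int_0^tk(t-p)B\theta(p)\,dp,\qquad w(s)=x .
\]
A triplet $P=(P_0,P_1,P_2)$ has the gains
\[
F_0(t)=B^*P_0(t)+P_1(t,t)^*,\qquad F_1(t,p)=B^*P_1(t,p)+P_2(t,p,t),
\]
and the feedback law
\begin{equation}\label{e:feedback}
u(t)=-F_0(t)w(t)-\int_0^tF_1(t,p)\theta(p)\,dp\qquad\text{for a.e. }t\in[s,T],
\end{equation}
in which the integral is required to converge absolutely.
The system of \cite{AB} is, for $x,y\in\cD(A)$ and $u,v\in U$,
\begin{equation}\label{e:DRE}
\left\{\begin{aligned}
&\tfrac{d}{dt}(P_0(t)x,y)+(P_0(t)x,Ay)+(Ax,P_0(t)y)+(Cx,Cy)\\
&\hspace{6cm}=(F_0(t)x,F_0(t)y),\\
&\partial_t(P_1(t,p)v,y)+(P_1(t,p)v,Ay)+(k(t-p)Bv,P_0(t)y)\\
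&\hspace{6cm}=(F_1(t,p)v,F_0(t)y),\\
&\partial_t(P_2(t,p,q)u,v)+(P_1(t,p)u,k(t-q)Bv)\\
&\hspace{1.6cm}+(k(t-p)Bu,P_1(t,q)v)=(F_1(t,p)u,F_1(t,q)v).
\end{aligned}\right.
\end{equation}
Since $k$ is only in $L^2$, we understand it as follows.

\begin{definition}\label{d:solution}
A \emph{solution} is a triplet of weakly Borel measurable functions
\[
P_0(t)=P_0(t)^*\in\cL(H),\quad P_1(t,p)\in\cL(U,H),\quad P_2(t,p,q)=P_2(t,q,p)^*\in\cL(U),
\]
defined for all $0\le p,q\le t\le T$ and vanishing for $t=T$, with two properties.
First, $P_0$ is bounded, and so is $P_1(\cdot,p)$ for each $p$.
Second, for all fixed $p,q,x,y,u,v$, the functions differentiated in \eqref{e:DRE} are absolutely continuous in $t$, and \eqref{e:DRE} holds for a.e.\ $t$.
\end{definition}

Introduce the following uniformly bounded operators with values in $\cH$:
\[
a(t)x=1_{[t,T]}Ce^{(\cdot-t)A}x,\quad
b(t,p)=\int_t^Tk(r-p)a(r)B\,dr,\quad
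\beta(t)=a(t)B+b(t,t).
\]
Operator integrals are taken in the strong sense.
Then $Cw=\cC_sX+Lu$, where
\[
\cC_sX=a(s)x+\int_0^sb(s,p)\eta(p)\,dp,\qquad Lu=\int_0^T\beta(p)u(p)\,dp .
\]
Least squares gives
\begin{equation}\label{e:value}
\min_uJ_s(u,X)=(\hat R(s)\cC_sX,\cC_sX),\qquad
\hat R(s)=\Big(I+\int_s^T\beta(r)\beta(r)^*\,dr\Big)^{-1}.
\end{equation}
Thus the optimal triplet $\hat P$ of \cite[Lemma~2.2]{AB} is
\begin{gather*}
\hat P_0(t)=a(t)^*\hat R(t)a(t),\qquad \hat P_1(t,p)=a(t)^*\hat R(t)b(t,p),\\
\hat P_2(t,p,q)=b(t,q)^*\hat R(t)b(t,p).
\end{gather*}
It is a solution by \cite{AB}; this is also the case $\chi\equiv0$ of the computation in Proposition~\ref{p:transfer}.
Any other solution will be called \emph{spurious}.

For a solution $P$, set $m(t)=\|P_2(t,t,t)\|$.
The \emph{singular set} $\Sigma(P)$ consists of the points of $[0,T]$ that have no neighbourhood on which $m$ is integrable.
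The space $\cV=\{u\in\cU:\int_0^T\sqrt m\,\|u\|\,dt<\infty\}$ is dense in $\cU$.
For $X=(x,\eta)\in Y_t$ with $\eta\in\cV$, put
\begin{equation}\label{e:form}
\begin{split}
P_t[X]&=(P_0(t)x,x)+2\re\int_0^t(P_1(t,p)\eta(p),x)\,dp\\
&\qquad+\int_0^t\!\!\int_0^t(P_2(t,p,q)\eta(p),\eta(q))\,dp\,dq .
\end{split}
\end{equation}
We write $\|\cdot\|_\alpha$ for the Schatten (quasi-)norm, that is, the $\ell^\alpha$ (quasi-)norm of the singular values, and $\|\cdot\|_\infty$ or $\|\cdot\|$ for the operator norm.

\subsection{Main results}
All our results are collected in one theorem.

\begin{theorem}\label{t:main}
For any data satisfying Assumptions~\ref{a:basic}, the following hold.
\begin{enumerate}
\item[\bf R1.]
For every solution, \eqref{e:form} defines bounded self-adjoint operators $P(t)$ on $Y_t$, with $\sup_t\|P(t)\|<\infty$ and $P(t)\le\hat P(t)$.
If $P$ is spurious, then $P(s)X\ne\hat P(s)X$ for some $s$ and $X\in Y_s$.
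From any such initial state, no $u\in L^2(s,T;U)$ satisfies \eqref{e:feedback}.

\smallskip
\item[\bf R2.]
$\hat P$ is the only solution whose block $P_2(t)$ is non-negative on $L^2(0,t;U)$ for all $t$.

\smallskip
\item[\bf R3.] {\bf (Spurious solutions near $\hat P$)}
Let $\eps>0$, $\alpha\in(1/2,\infty)$, and let $Q_0\subset(0,T)$ be a closed interval of positive length.
There is a spurious solution with
\[
\sup_t\|\hat P(t)-P(t)\|_\alpha\le\eps,\qquad\text{and hence}\qquad P(t)\ge-\eps I .
\]
It satisfies $P_0\ge0$ and coincides with $\hat P$ for $t\ge\max Q_0$.
For each $t$, the kernels $P_1(t,\cdot)$, $P_2(t,\cdot,\cdot)$ and $F_1(t,\cdot)$ have square integrable norms.
If $k$ is continuous on $[0,T]$, it satisfies \eqref{e:DRE} at every $t<T$.

\smallskip
\item[\bf R4.] {\bf (Lower bound at $\alpha=1/2$)}
Every spurious solution satisfies
\[
\sup_t\,\tr\big[(\hat P(t)-P(t))^{1/2}\big]\ge\frac1{2\pi}.
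\]

\smallskip
\item[\bf R5.]
If a solution has $\Sigma(P)$ at most countable, and $P_2(t)\ge-\vartheta I$ for some $\vartheta<1$ and all $t$, then $P=\hat P$.
Hence a spurious solution with at most countable singular set has $\sup_t\|\hat P(t)-P(t)\|\ge1$.
The constant $1$ is sharp in both assertions: for each $\eps>0$ there is a spurious solution with exactly one singular point, $P(t)\ge-I$, and $\sup_t\|\hat P(t)-P(t)\|\le1+\eps$.

\smallskip
\item[\bf R6.]
Let $\mu\colon[0,T]\to[0,\infty]$ be Borel.
Then $\hat P$ is the only solution with $P_2(t,t,t)\ge-\mu(t)I$ a.e.\ if and only if every $t_*\in(0,T]$ has a left neighbourhood on which $\mu$ is integrable.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) By R1, every solution belongs to the class $Z$ of uniformly bounded operator functions used in \cite[Section~4]{AB}, so uniqueness in $Z$ fails.
The Gronwall argument given there estimates the quadratic term as if evaluation at $p=t$ were bounded on $L^2(0,t;U)$.
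Statement R2 supplies a proof of \cite[Theorem~1.5, S6]{AB} that avoids this step.
The feedback representation of the optimal control in \cite{AB} is unaffected.

(ii) The exponent $1/2$ is sharp by R3 and R4.
We do not claim that the constant $1/(2\pi)$ is sharp.
Unbounded control operators and memory of the state are not considered.
\end{remarks}

\subsection{An outline}
Section~\ref{s:factor} derives the factorization and proves R1 and R2.
Section~\ref{s:lower} proves R4 and the uniqueness assertions of R5 and R6.
The construction of spurious solutions occupies Section~\ref{s:cascade}, and Section~\ref{s:examples} chooses its parameters.
An approximation argument is left to the Appendix.

We use two forms of Hilbert's inequality \cite[Chapter~IX]{HLP}.
The matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$ on $\ell^2$, and the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$.

\section{A factorization of the cost. Proof of statements R1 and R2}\label{s:factor}
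In this section and the next, $P$ is an arbitrary solution, and $c$ denotes constants depending on $P$ and the data.

\subsection{The integral form of the system}
An \emph{atomic state} at time $s$ is a pair $X=(x,\eta)$, where $x\in H$ and $\eta=\sum_iv_i\delta_{p_i}$ is a finite sum with $v_i\in U$ and $p_i\in[0,s]$.
We define $P_t[X]$ for $t\ge s$, $\cC_sX$ and $J_s(u,X)$ by replacing integrals against $\eta$ with sums; \eqref{e:value} remains valid.
Let $P_t(\cdot,\cdot)$ be the associated Hermitian form, and put
\begin{gather*}
f_\eta(t)=\sum_ik(t-p_i)Bv_i,\qquad \ell_tX=P_0(t)x+\sum_iP_1(t,p_i)v_i,\\
F_tX=F_0(t)x+\sum_iF_1(t,p_i)v_i .
\end{gather*}
The definition of the gains says that
\begin{equation}\label{e:gain}
(F_tX,v)=P_t\big(X,(Bv,v\delta_t)\big),\qquad v\in U .
\end{equation}
By polarization, \eqref{e:DRE} is equivalent to
\begin{equation}\label{e:compact}
\tfrac{d}{dt}P_t[X]=\|F_tX\|^2-\|Cx\|^2-2\re(\ell_tX,Ax+f_\eta(t))
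\end{equation}
for all atomic $X$ with $x\in\cD(A)$.

The \emph{free evolution} of $X$ is $X(t)=(w(t),\eta)$, where $w$ is the mild solution of $w'=Aw+f_\eta$, $w(s)=x$.
Set $(\cF_sX)(t)=1_{[s,T]}(t)F_tX(t)$.
Clearly
\begin{equation}\label{e:transition}
\cF_tX(t)=1_{[t,T]}\cF_sX,\qquad \cC_tX(t)=1_{[t,T]}\cC_sX,\qquad t\ge s.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{l:mild}
For every atomic state $X$ at time $s$, we have $\cF_sX\in\cU$ and
\begin{equation}\label{e:mild}
P_s[X]=\|\cC_sX\|^2-\|\cF_sX\|^2 .
\end{equation}
\end{lemma}

Let $(\omega(t,p)v,v\delta_p)$ be the free evolution of $(Bv,v\delta_p)$ from time $p$.
The operators $\omega(t,p)$ are uniformly bounded.
Note that $\cC_p(Bv,v\delta_p)=\beta(p)v$, and define
\[
G(p)v=\cF_p(Bv,v\delta_p)\in\cU_{[p,T]}.
\]
Applying \eqref{e:mild} to $(x,0)$ and to $(0,v\delta_p)$ gives
\begin{equation}\label{e:bounds}
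\|\cF_s(x,0)\|\le c\|x\|,\qquad P_2(p,p,p)\le cI,\qquad \|G(p)\|\le c\big(1+\sqrt{m(p)}\big).
\end{equation}
From \eqref{e:gain}, \eqref{e:transition} and the polarized form of \eqref{e:mild} we obtain
\begin{equation}\label{e:key}
(\cF_sX)(t)=\beta(t)^*\cC_sX-G(t)^*\cF_sX,\qquad t\ge s .
\end{equation}

\subsection{The causal factor}
For $u\in\cV$, define
\[
\Theta u=u+\int_0^TG(p)u(p)\,dp .
\]
By \eqref{e:bounds}, this is a Bochner integral in $\cU$.

\begin{proposition}\label{p:factor}
$\Theta$ extends to a bounded operator on $\cU$ which leaves each $\cU_{[s,T]}$ invariant, and
\begin{equation}\label{e:factor}
\|\Theta u\|^2=\|u\|^2+\|Lu\|^2 .
\end{equation}
The maps $\cF_s$ induce uniformly bounded operators $Y_s\to\cU_{[s,T]}$, and \eqref{e:form} is the form of $P(s)=\cC_s^*\cC_s-\cF_s^*\cF_s$.
For $X$ atomic or in $Y_s$, and $u\in\cU_{[s,T]}$,
\begin{gather}
J_s(u,X)=P_s[X]+\|\cF_sX+\Theta u\|^2,\label{e:square}\\
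\hat P_s[X]-P_s[X]=\|\Pi_s\cF_sX\|^2,\label{e:defect}
\end{gather}
where $\Pi_s$ is the orthogonal projection onto $\cU_{[s,T]}\ominus\Theta\,\cU_{[s,T]}$.
\end{proposition}

\begin{proof}
{\bf 1.} Let $u\in\cV$.
For $p\le t$, \eqref{e:key} gives
\[
\big([G(p)u(p)](t),u(t)\big)+\big(G(p)u(p),G(t)u(t)\big)=\big(\beta(p)u(p),\beta(t)u(t)\big).
\]
Each term is absolutely integrable over $\{p<t\}$.
Twice the real part of the integral is $\|\Theta u\|^2-\|u\|^2$ on the left and $\|Lu\|^2$ on the right.
This proves \eqref{e:factor}.
Hence $\Theta$ is bounded, and $\Theta\,\cU_{[s,T]}$ is a closed subspace of $\cU_{[s,T]}$.

{\bf 2.} For $(x,\eta)\in Y_s$ with $\eta\in\cV$, put
\[
\cF_s(x,\eta)=\cF_s(x,0)+\int_0^s\cF_s(0,\eta(p)\delta_p)\,dp .
\]
By \eqref{e:transition}, $\cF_s(0,v\delta_p)=1_{[s,T]}G(p)v-\cF_s(\omega(s,p)v,0)$.
So the integral converges absolutely, and
\begin{equation}\label{e:F}
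\cF_s(x,\eta)=\cF_s\Big(x-\int_0^s\omega(s,p)\eta(p)\,dp,\,0\Big)+1_{[s,T]}\Theta\eta .
\end{equation}
Thus $\cF_s$ is bounded on $Y_s$, uniformly in $s$.
Integrating the polarized form of \eqref{e:mild} shows that \eqref{e:form} converges absolutely and equals $\|\cC_sX\|^2-\|\cF_sX\|^2$.

{\bf 3.} Pair \eqref{e:key} with $u\in\cV\cap\cU_{[s,T]}$ to get $(\cF_sX,\Theta u)=(\cC_sX,Lu)$.
By integration and density, this extends to $X\in Y_s$ and $u\in\cU_{[s,T]}$.
Together with \eqref{e:mild} and \eqref{e:factor}, it gives \eqref{e:square}.
Minimizing over $u$ gives \eqref{e:defect}.
\end{proof}

Call a closed interval $\Delta\subset[0,T]$ \emph{regular} if the compression $\Theta_\Delta=1_\Delta\Theta|_{\cU_\Delta}$ maps onto $\cU_\Delta$.
We shall use three facts.
\begin{itemize}
\item[(a)] The union of two adjacent regular intervals is regular. Indeed, by causality one can solve on the first and then on the second.
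\item[(b)] If $\|G\|^2$ is integrable on $\Delta$, in particular if $m$ is, then $\Delta$ is regular. This follows from $\|\Theta_\Delta-I\|^2\le\int_\Delta\|G\|^2$, subdivision and (a).
\item[(c)] If $[s,T]$ is regular for every $s$, then $P=\hat P$ at every point. This is \eqref{e:defect} for atomic states.
\end{itemize}

\subsection{Proof of R2 and R1}
Suppose that $P_2(t)\ge0$ for all $t$.
For $\eta\in\cU_{[0,t]}$ we then have $\|\cF_t(0,\eta)\|\le\|\cC_t(0,\eta)\|\le c\|\eta\|_{L^1}$.
By \eqref{e:F},
\[
\|1_{[t,T]}\Theta\eta\|\le c\|\eta\|_{L^1},
\]
with $c$ independent of $t$.
Take $\eta=1_{[p,p+h]\cap\{m\le n\}}v$, and let $h\to0$ and then $n\to\infty$.
Lebesgue's differentiation theorem gives $\|1_{[t,T]}G(p)v\|\le c\|v\|$ for a.e.\ $p<t$.
Using rational $t\downarrow p$ and a countable dense set of vectors $v$, we find $\|G(p)\|\le c$ a.e.
Now (b) and (c) prove R2.

The first sentence of R1 is contained in Proposition~\ref{p:factor}.
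If $P(s)=\hat P(s)$ as operators for all $s$, then $P=\hat P$ by R2, which proves the second.
For the third, if $\theta\in\cV$, Fubini's theorem gives
\[
(\cF_sX+\Theta u)(t)=u(t)+F_0(t)w(t)+\int_0^tF_1(t,p)\theta(p)\,dp\qquad\text{a.e.\ in }[s,T].
\]
Approximating $\theta$ by $1_{\{m\le n\}}\theta$ extends this identity to every $\theta\in\cU$ for which the integral converges absolutely a.e.
So if $u\in\cU_{[s,T]}$ satisfies \eqref{e:feedback}, then \eqref{e:square} yields $P_s[X]=J_s(u,X)\ge\hat P_s[X]$.
As $\hat P(s)-P(s)\ge0$, this forces $P(s)X=\hat P(s)X$.
\qed

\section{Lower bounds. Proof of statement R4 and of uniqueness in R5 and R6}\label{s:lower}
For $u\in\cU_{[0,t]}$, let $X_u=\big(\int_0^t\omega(t,p)u(p)\,dp,\,u\big)\in Y_t$.
Its first component has norm at most $c\|u\|_{L^1}$.
By \eqref{e:F} and the definition of $\cC_t$,
\begin{equation}\label{e:corner}
1_{[t,T]}\Theta u=\cF_tX_u,\qquad \|\cC_tX_u\|\le c\|u\|_{L^1}.
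\end{equation}

\medskip\noindent
{\em Proof of R4.}
Suppose that the supremum in R4 is $\kappa<1/(2\pi)$.
By \eqref{e:defect}, $\|\Pi_t\cF_t\|_1\le\kappa$ for all $t$.
Moreover, \eqref{e:mild} and \eqref{e:defect} give
\begin{equation}\label{e:rest}
\|(I-\Pi_t)\cF_tX\|^2=\|\cC_tX\|^2-\hat P_t[X]\le\|\cC_tX\|^2 .
\end{equation}
We claim that, for every $\Delta=[s_1,s_2]$,
\begin{equation}\label{e:claim}
\|\Theta_\Delta-I\|\le2\pi\kappa+c|\Delta|^{1/2}.
\end{equation}
Then all short intervals are regular, and $P=\hat P$ by (a) and (c).

{\bf 1.} Let $u,v\in\cU_\Delta$ be unit vectors.
By density, we may assume that $u\in\cV$ and $v\ne0$ a.e.
Put $\tau(t)=\int_{s_1}^t(\|u\|^2+\|v\|^2)$, so that $\tau'>0$ a.e.\ and $\tau(s_2)=2$.
For $\lambda>0$, set
\[
u_{t,\lambda}=1_{[s_1,t]}\,e^{-\lambda(\tau(t)-\tau(\cdot))}u,\qquad
v_{t,\lambda}=1_{[t,s_2]}\,e^{-\lambda(\tau(\cdot)-\tau(t))}v .
\]
Into the absolutely convergent integral
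\[
((\Theta-I)u,v)=\iint_{p<r}\big([G(p)u(p)](r),v(r)\big)\,dr\,dp
\]
insert the factor $1=\int_p^r\int_0^\infty e^{-\lambda(\tau(r)-\tau(p))}\,d\lambda\,d\tau(t)$.
Fubini's theorem and \eqref{e:corner} give
\begin{equation}\label{e:average}
((\Theta-I)u,v)=\int_\Delta\int_0^\infty\big(\cF_tX_{u_{t,\lambda}},v_{t,\lambda}\big)\,d\lambda\,d\tau(t).
\end{equation}

{\bf 2.} Fix $t$ and a unit vector $\varphi\in\cU$.
The function $\lambda\mapsto(u_{t,\lambda},\varphi)$ is the Laplace transform of $(u(p),\varphi(p))/\tau'(p)$ in the variable $\tau(t)-\tau(p)$.
Since $\|u(p)\|^2\le\tau'(p)$,
\[
\int_0^\infty|(u_{t,\lambda},\varphi)|^2\,d\lambda\le\pi\int_{s_1}^t\frac{|(u(p),\varphi(p))|^2}{\tau'(p)}\,dp\le\pi .
\]
The same holds for $v_{t,\lambda}$.
The operator $\eta\mapsto\Pi_t\cF_tX_\eta$ on $\cU_{[s_1,t]}$ has trace norm at most $\kappa'=\kappa(1+c|\Delta|^{1/2})$.
By its Schmidt expansion and the Cauchy--Schwarz inequality, it contributes at most $\pi\kappa'$ to the inner integral in \eqref{e:average}.
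Its total contribution is therefore at most $2\pi\kappa'$.

{\bf 3.} We have $\|v_{t,\lambda}\|\le(2\lambda)^{-1/2}$.
By \eqref{e:rest} and \eqref{e:corner}, the contribution of $(I-\Pi_t)\cF_t$ is at most
\begin{align*}
c\int_\Delta\int_0^\infty\|u_{t,\lambda}\|_{L^1}\frac{d\lambda}{\sqrt{2\lambda}}\,d\tau(t)
&=c\sqrt{\frac\pi2}\int_\Delta\|u(p)\|\int_p^{s_2}\frac{d\tau(t)}{\sqrt{\tau(t)-\tau(p)}}\,dp\\
&\le2c\sqrt\pi\,|\Delta|^{1/2}.
\end{align*}
This proves \eqref{e:claim}.
\qed

\medskip\noindent
{\em Proof of uniqueness in R5.}
{\bf 1.} Let $\Delta=[s,t]$ and $u\in\cU_\Delta$.
By \eqref{e:corner} and the uniform bound on $P(t)$,
\[
\|1_{[t,T]}\Theta u\|^2=\|\cC_tX_u\|^2-P_t[X_u]\le(\vartheta+c|\Delta|^{1/2})\|u\|^2 .
\]
Since $\|\Theta u\|\ge\|u\|$, there are $h_0,c_0>0$ such that $\|\Theta_\Delta u\|\ge c_0\|u\|$ whenever $|\Delta|\le h_0$.

{\bf 2.} Let $\Omega$ be the set of points having a neighbourhood in $[0,T]$ all of whose closed subintervals are regular.
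It is relatively open, and its complement lies in $\Sigma(P)$ by (b).
By compactness and (a), closed intervals contained in $\Omega$ are regular.

The same is true if $|\Delta|\le h_0$ and only the interior of $\Delta$ is known to lie in $\Omega$.
Indeed, let $y\in\cU_\Delta$, and exhaust the interior by increasing closed intervals $\Delta_n$.
The solutions of $\Theta_{\Delta_n}u_n=1_{\Delta_n}y$ satisfy $\|u_n\|\le\|y\|/c_0$, and any weak limit point solves $\Theta_\Delta u=y$.

It follows from this and (a) that $[0,T]\setminus\Omega$ has no isolated point.
Being compact and at most countable, it is empty.
So $P=\hat P$ by (c).
The distance bound follows because $\hat P\ge0$.
\qed

\medskip\noindent
{\em Proof of sufficiency in R6.}
By \eqref{e:bounds}, $m\le c+\mu$ a.e.
Let $s_0$ be the infimum of those $s$ for which $[s',T]$ is regular for all $s'\in[s,T]$.
The closed space $\Theta\,\cU_{[s_0,T]}$ contains $\cU_{[s',T]}$ for every $s'>s_0$, so $[s_0,T]$ is regular.
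If $s_0>0$, then $m$ is integrable on some $[s_0-h,s_0]$, and (a) and (b) contradict the definition of $s_0$.
Hence $s_0=0$, and (c) applies.
\qed

\section{The construction of spurious solutions}\label{s:cascade}
From now on, constants $c$ depend on the data only.
We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(0,T;\mathbb R)$.

\subsection{A self-reproducing kernel}
The construction has three inputs.

The first is a sequence of lower triangular matrices $W_j$, $j\ge0$, of sizes $N_j\times N_j$.
With $\one=(1,\dots,1)^\top$, we require that
\begin{equation}\label{e:W}
\begin{gathered}
\text{$W_j$ has non-negative entries, with row and column sums at most $2^{-1/2}$,}\\
|W_j^\top\one|^2\ge N_j/4 .
\end{gathered}
\end{equation}

The second is a tree of closed intervals of positive length, called \emph{cells}, with root $Q_0\subset[0,T]$ of generation $0$.
A cell $Q$ of generation $j$, less its left endpoint, is partitioned from left to right into
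\[
O_1,\,Q_1,\,O_2,\,Q_2,\,\dots,\,O_{N_j},\,Q_{N_j}.
\]
The $Q_i$ are the \emph{children} of $Q$, and are cells of generation $j+1$.
The $O_i$ are nonempty open intervals, the \emph{gaps} of $Q$, and we put $j(O_i)=j$.

The third is, for each gap $O$, a bounded real Borel function $e_O$ which vanishes outside $O$ and has $\int e_O^2=1$.
We require that
\begin{equation}\label{e:delta}
\delta:=\sum_O2^{j(O)/2}\|e_O\|_{L^1}<\infty .
\end{equation}
Choosing the supports of the $e_O$ short makes $\delta$ as small as we wish.

For a cell $Q$ of generation $j$, let $w_i$ be the columns of $W=W_j$, and let $\epsilon_i$ be the standard basis of $\mathbb R^{N_j}$.
Set
\begin{gather*}
\phi_Q(t)=\sum_ie_{O_i}(t)w_i,\qquad S_Q(t)=I-\int_t^T\phi_Q\phi_Q^\top\,dr,\\
(\sigma_Qz)(t)=-\phi_Q(t)^\top S_Q(t)^{-1}z,\qquad z\in\mathbb R^{N_j}.
\end{gather*}
Here $S_Q(t)=I-WD(t)W^\top$, with $D(t)$ diagonal and $0\le D(t)\le I$.
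By \eqref{e:W}, $S_Q(t)^{-1}$ has norm at most $2$ on both $\ell^2$ and $\ell^\infty$.
Differentiating $S_Q^{-1}$ gives
\begin{equation}\label{e:gram}
\int_t^T(\sigma_Qz)(\sigma_Qz')\,dr=z^\top\big(S_Q(t)^{-1}-I\big)z' .
\end{equation}
As $W$ is lower triangular, the $i$th component of $\phi_Q(t)$ vanishes for $t\ge\min Q_i$.
For such $t$ we have $S_Q(t)\epsilon_i=\epsilon_i$, and so
\begin{equation}\label{e:support}
\sigma_Q\epsilon_i=0\qquad\text{on }[\min Q_i,T].
\end{equation}

Let $z_Q$ be the positive multiple of $\one$ with $z_Q^\top S_Q(0)^{-1}z_Q=1$.
Since $S_Q(0)^{-1}\ge I+WW^\top$, we get from \eqref{e:gram} and \eqref{e:W}
\begin{equation}\label{e:z}
\|\sigma_Qz_Q\|^2+|z_Q|^2=1,\qquad |z_Q|^2\le4/5 .
\end{equation}
Define functions $y_Q$, vanishing outside the gaps contained in $Q$, by the recursion
\[
y_Q=\sigma_Qz_Q+\sum_i(z_Q)_i\,y_{Q_i}.
\]
On each gap, this determines $y_Q$ after finitely many steps.
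The number $|z_Q|^2=q_j$ depends only on the generation $j$ of $Q$.
By \eqref{e:z}, the integral of $y_Q^2$ over the gaps of generations $j,\dots,l$ is $1-q_j\cdots q_l$.
Hence $\|y_Q\|=1$.
Finally, put
\begin{equation}\label{e:V}
V_Qz=\sigma_Qz+\sum_iz_i\,y_{Q_i},\qquad\text{so that}\qquad \|V_Qz\|^2=z^\top S_Q(0)^{-1}z\le2|z|^2,
\end{equation}
and define
\[
g_t=\begin{cases}1_{[t,T]}V_Q\phi_Q(t)&\text{if $t$ is in a gap of $Q$,}\\ 0&\text{if $t$ is in no gap.}\end{cases}
\]
For $t$ in a gap of $Q$, the components of $\phi_Q(t)$ are nonzero only for children to the right of $t$.
Therefore \eqref{e:gram} yields
\begin{equation}\label{e:repro}
\langle V_Qz,g_t\rangle=z^\top S_Q(t)^{-1}\phi_Q(t)=-(V_Qz)(t).
\end{equation}
Taking $z=\phi_Q(t)$ gives, in particular,
\begin{equation}\label{e:diag}
|\phi_Q(t)|^2\le\|g_t\|^2\le2|\phi_Q(t)|^2 .
\end{equation}

The next lemma continues $g_p$ to the left of $p$.

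\begin{lemma}\label{l:chi}
For each gap $O$, say the $i$th gap of $Q$, there is a Borel function $\chi_O$ with $\|\chi_O\|^2\le2^{j(O)}$ which differs from $V_Qw_i$ only on gaps of ancestors of $Q$ lying to the left of $Q$, such that the following holds.
If $\chi_p=e_O(p)\chi_O$ for $p\in O$, and $\chi_p=0$ for $p$ in no gap, then $g_p=1_{[p,T]}\chi_p$, $\int_0^T\|\chi_p\|\,dp\le\delta$, and
\begin{equation}\label{e:chi}
\chi_p(t)=-\langle\chi_p,g_t\rangle\qquad\text{for all }p,t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Say that $\chi$ is \emph{reproduced} at $t$ if $\chi(t)=-\langle\chi,g_t\rangle$.

{\bf 1.} The function $V_Qz$ is reproduced at every $t\in Q$.
On the gaps of $Q$, this is \eqref{e:repro}.
On a descendant $Q'$, the function $V_Qz$ is a multiple of $y_{Q'}=V_{Q'}z_{Q'}$, so \eqref{e:repro} for $Q'$ covers the gaps of $Q'$.
At the remaining points both sides vanish.

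{\bf 2.} Let $\chi$ vanish outside a child $Q_l$ of some cell $Q$, and let it be reproduced on $Q_l$.
Put $\varrho=\langle\chi,y_{Q_l}\rangle$ and
\[
\tilde\chi=\chi+\varrho\,\sigma_Q\epsilon_l=(\chi-\varrho\,y_{Q_l})+\varrho\,V_Q\epsilon_l .
\]
The bracket is reproduced on $Q_l$, vanishes elsewhere, and is orthogonal to $y_{Q_l}$.
For $t\in Q\setminus Q_l$, the restriction of $g_t$ to $Q_l$ is a multiple of $y_{Q_l}$.
So the bracket is reproduced on all of $Q$, and by step 1 so is $\tilde\chi$.
By \eqref{e:support}, $\tilde\chi$ differs from $\chi$ only on gaps of $Q$ to the left of $Q_l$.
Since $\|\sigma_Q\epsilon_l\|\le1$, we have $\|\tilde\chi\|^2\le2\|\chi\|^2$.

{\bf 3.} Start from $V_Qw_i$, whose norm is at most $1$, and apply step 2 until the root is reached.
This takes $j(O)$ steps and gives $\chi_O$.
Outside $Q_0$, both sides of \eqref{e:chi} vanish.
The other assertions follow from the definitions.
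\end{proof}

Fix a rank one orthogonal projection $E$ in $U$.
For bounded $v\in\cU$ and bounded $\eta\in\cU_{[0,s]}$, put
\[
\Theta_0v=v+\int_0^Tg_p\,Ev(p)\,dp,\qquad
\Gamma_s\eta=1_{[s,T]}\Theta_0\eta=1_{[s,T]}\int_0^s\chi_p\,E\eta(p)\,dp .
\]
By \eqref{e:chi}, $g_p(t)+\langle g_p,g_t\rangle=0$ for $p\le t$.
As in the proof of \eqref{e:factor}, it follows that $\Theta_0$ is an isometry, whence $\|\Gamma_s\|\le1$.
Also by \eqref{e:chi},
\begin{equation}\label{e:orth}
(\Theta_0v,\chi_pEu)=\int_0^T\big(\chi_p(t)+\langle g_t,\chi_p\rangle\big)(v(t),Eu)\,dt=0,\qquad u\in U .
\end{equation}

\subsection{Transfer to arbitrary data}
Define
\begin{gather*}
\gamma(t)=\beta(t)-\int_t^T\chi_p(t)\beta(p)E\,dp,\qquad
R(t)=\Big(I+\int_t^T\gamma(r)\gamma(r)^*\,dr\Big)^{-1},\\
\tilde b(t,p)=b(t,p)-\int_t^Tg_p(r)\gamma(r)E\,dr .
\end{gather*}
The first integral exists for every $t$, because $|\chi_p(t)|\le\|\chi_p\|\|g_t\|$.
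By Minkowski's inequality, $\|\gamma(\cdot)\|\in L^2(0,T)$.
Our triplet is
\begin{equation}\label{e:triplet}
\begin{gathered}
P_0(t)=a(t)^*R(t)a(t),\qquad P_1(t,p)=a(t)^*R(t)\tilde b(t,p),\\
P_2(t,p,q)=\tilde b(t,q)^*R(t)\tilde b(t,p)-\Big(\int_t^Tg_pg_q\,dr\Big)E .
\end{gathered}
\end{equation}

\begin{proposition}\label{p:transfer}
The triplet \eqref{e:triplet} is a spurious solution, equal to $\hat P$ for $t\ge\max Q_0$.
It satisfies $P_0\ge0$, $P(t)\ge-I$ and $P_2(t,t,t)\ge-\|g_t\|^2I$, and the function $m(t)-\|g_t\|^2$ is integrable.
Moreover,
\begin{equation}\label{e:distance}
\|\hat P(s)-P(s)\|_\alpha\le\big(\|\Gamma_s\|_{2\alpha}+c\delta\big)^2,\qquad \tfrac12\le\alpha\le\infty .
\end{equation}
\end{proposition}

\begin{proof}
{\bf 1.} For $t\le p$, \eqref{e:chi} gives
\[
\int_t^pg_t\chi_p\,dr=\langle\chi_p,g_t\rangle-\langle\chi_t,g_p\rangle=\chi_t(p)-\chi_p(t).
\]
By Fubini's theorem,
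\[
\int_t^Tg_t(r)\gamma(r)E\,dr=\int_t^T\Big(\chi_t(p)-\int_t^pg_t\chi_p\,dr\Big)\beta(p)E\,dp=\beta(t)-\gamma(t).
\]
Consequently
\begin{equation}\label{e:gamma}
a(t)B+\tilde b(t,t)=\gamma(t).
\end{equation}

{\bf 2.} Let $X=(x,\eta)$ be atomic, with $\eta=\sum_iv_i\delta_{p_i}$ and $x\in\cD(A)$.
Put
\[
\zeta(t)=a(t)x+\sum_i\tilde b(t,p_i)v_i,\qquad h(t)=\sum_ig_{p_i}(t)Ev_i .
\]
By \eqref{e:gain}, \eqref{e:gamma} and \eqref{e:chi},
\[
\ell_tX=a(t)^*R(t)\zeta(t),\qquad F_tX=\gamma(t)^*R(t)\zeta(t)+h(t).
\]
Regarding $Cx$ as a constant function in $\cH$, we have
\[
\zeta^\sharp(t):=\zeta(t)+1_{[0,t)}Cx=Cx+\int_t^T\big[a(r)(Ax+f_\eta(r))-\gamma(r)h(r)\big]\,dr .
\]
The ranges of $a(t)$, $\tilde b(t,p)$ and $\gamma(t)$ lie in $L^2(t,T;H)$.
Hence the self-adjoint operator $R(t)$ is the identity on $L^2(0,t;H)$, and
\[
P_t[X]=(R(t)\zeta^\sharp(t),\zeta^\sharp(t))-t\|Cx\|^2-\int_t^T\|h\|^2\,dr .
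\]
This function is absolutely continuous.
Since $\cH$ is separable, $R'=R\gamma\gamma^*R$ in the strong sense for a.e.\ $t$.
Therefore
\begin{equation}\label{e:derivative}
\tfrac{d}{dt}P_t[X]=\|\gamma^*R\zeta\|^2+2\re\big(R\zeta,\gamma h-a(Ax+f_\eta)\big)-\|Cx\|^2+\|h\|^2 ,
\end{equation}
which is \eqref{e:compact}.
The other requirements of Definition~\ref{d:solution} are immediate.

{\bf 3.} For $t\ge\max Q_0$ we have $R=\hat R$ and $\tilde b=b$, so $P=\hat P$ there.
The bounds for $P_0$ and $P_2(t,t,t)$ are clear from \eqref{e:triplet}.
By \eqref{e:gamma}, the function $\|\tilde b(t,t)\|^2$ is integrable, and it dominates $|m(t)-\|g_t\|^2|$.
By \eqref{e:diag} and \eqref{e:W}, the gaps of each cell contribute at least $\sum_i|w_i|^2\ge1/4$ to $\int\|g_t\|^2dt$.
So $m\notin L^1$, whereas $\hat P_2$ is bounded.
Thus $P$ is spurious.

{\bf 4.} Let $X=(x,\eta)\in Y_s$, with $\eta\in\cV$ bounded; such states are dense.
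Put $\xi=\cC_sX$ and $h=\Gamma_s\eta$, and let $My=\int_s^T\gamma(r)y(r)\,dr$ for $y\in\cU_{[s,T]}$.
Then
\[
P_s[X]=(R(s)\zeta,\zeta)-\|h\|^2,\qquad \zeta=\xi-Mh,\qquad R(s)=(I+MM^*)^{-1}.
\]
In particular $P(s)\ge-I$.
Let $z=\hat R(s)\xi$ and $v=1_{[s,T]}\beta(\cdot)^*z$, so that $\sup_t\|v(t)\|\le c\|X\|$.
We have
\begin{align*}
\hat P_s[X]&=2\re(\xi,z)-\|z\|^2-\|v\|^2,\\
(R(s)\zeta,\zeta)&\ge2\re(\zeta,z)-\|z\|^2-\|M^*z\|^2 .
\end{align*}
Subtracting gives
\[
\hat P_s[X]-P_s[X]\le\|h+M^*z\|^2-\|v\|^2 .
\]
By the definition of $\gamma$, $M^*z=\Theta_0v-K_sX$, where
\[
K_sX=1_{[s,T]}\int_s^T\chi_p\,Ev(p)\,dp=\sum_O1_{[s,T]}\chi_O\int_s^Te_O(p)Ev(p)\,dp .
\]
This is a series of operators of rank at most one, and $\|K_s\|_1\le c\delta$ by \eqref{e:delta}.
The function $\Theta_0v$ is supported in $[s,T]$ and has norm $\|v\|$.
By \eqref{e:orth}, it is orthogonal to both $h$ and $K_sX$.
Together with R1, this gives
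\[
0\le\hat P_s[X]-P_s[X]\le\|\Gamma_s\eta-K_sX\|^2 .
\]
The min-max principle and the triangle inequality for $\|\cdot\|_{2\alpha}$ now yield \eqref{e:distance}.
\end{proof}

\section{Proof of statement R3 and of sharpness in R5 and R6}\label{s:examples}
We need matrices satisfying \eqref{e:W} whose corners
\[
W^{[l]}=(W_{i'i})_{i'\ge l\ge i},\qquad 1\le l\le N,
\]
are all small.

\begin{lemma}\label{l:matrix}
For every $n\ge1$ there is a lower triangular matrix $W$ satisfying \eqref{e:W}, all of whose corners have rank at most $n$ and norm at most $\sqrt2\,\pi/n$.
\end{lemma}

\begin{proof}
For $1\le i\le i'\le N$, put
\[
W_{i'i}=\frac1{n\sqrt2}\sum_{\nu=1}^n2^{-\nu}(1-2^{-\nu})^{i'-i}.
\]
The row and column sums are at most $2^{-1/2}$.
The $i$th column sum depends only on $N-i$, and tends to $2^{-1/2}$ as $N-i\to\infty$.
So $|W^\top\one|^2/N\to1/2$, and \eqref{e:W} holds for $N$ large.
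Each $\nu$ contributes a rank one matrix to a corner.
For $d\ge0$,
\[
\sum_{\nu=1}^n2^{-\nu}(1-2^{-\nu})^d\le2\sum_{\nu=1}^n\int_{2^{-\nu-1}}^{2^{-\nu}}(1-r)^d\,dr\le\frac2{d+1}.
\]
Writing $d=(i'-l)+(l-i)$, we see that a corner is dominated entrywise by $\sqrt2/n$ times a section of the Hilbert matrix.
\end{proof}

\noindent
{\em Proof of R3.}
{\bf 1.} Take $W_j$ from Lemma~\ref{l:matrix} with $n=n_j=2^jn_0$.
In a cell $Q$ of generation $j$, give each gap the length $|Q|/(10N_j)$ and each child the length $9|Q|/(10N_j)$.
Let each $e_O$ be smooth and supported in the middle third of $O$.

Identify the range of $E$ with $\mathbb C$, and extend $V_Q$ by complex linearity.
Then
\[
\Gamma_s\eta=\sum_{Q\ni s}1_{[s,T]}V_Q\int_0^s\phi_Q(p)\,E\eta(p)\,dp ,
\]
and the sum has at most one term for each generation.
Consider a cell $Q$ of generation $j$, with $s\in\overline{O_l}\cup Q_l$.
The integral involves only the columns $w_i$ with $i\le l$.
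By \eqref{e:support}, $1_{[s,T]}V_Q\epsilon_{i'}=0$ a.e.\ for $i'<l$.
So this term is the composition of a contraction, the corner $W_j^{[l]}$, and an operator of norm at most $\sqrt2$.
It therefore has rank at most $n_j$ and norm at most $2\pi/n_j$.
Thus
\begin{equation}\label{e:hankel}
\sup_s\|\Gamma_s\|_{2\alpha}\le2\pi\sum_{j\ge0}n_j^{\frac1{2\alpha}-1}.
\end{equation}
As $\alpha>1/2$, the right side tends to $0$ when $n_0\to\infty$.
Choose $n_0$ large, and then the supports of the $e_O$ so short that $\delta$ is small.
Now \eqref{e:distance} gives the distance estimate in R3.

Estimate \eqref{e:hankel} also holds with $\alpha=1$, and shows that
\[
\sup_t\int_0^t\|1_{[t,T]}g_p\|^2\,dp=\sup_t\|\Gamma_t\|_2^2<\infty .
\]
The square integrability of the kernels follows from this, \eqref{e:triplet} and the Cauchy--Schwarz inequality.

{\bf 2.} It remains to obtain the equations at every $t$.
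For a gap $O$, write $[\chi]_O^2=|O|^{-1}\int_O\chi^2$.
Fix a gap $O'$.
On each cell $Q$ of generation $j>j(O')$ we have $\chi_{O'}=\varrho_Qy_Q$ for some number $\varrho_Q$, with $|\varrho_Q|\le1$.
By \eqref{e:z}, passing from such a cell to a child multiplies $\varrho_Q^2/|Q|$ by at most $\frac45\cdot\frac{10}9=\frac89$.
On a gap $O$ of $Q$, the $\ell^\infty$ bound for $S_Q^{-1}$ gives $|y_Q|\le(2/N_j)^{1/2}|e_O|$, so that $[y_Q]_O^2\le20/|Q|$.
For the finitely many gaps with $j(O)\le j(O')$, we use $\|\chi_{O'}\|^2\le2^{j(O')}$.
Altogether,
\[
[\chi_{O'}]_O\le M_{O'}(8/9)^{j(O)/2}\qquad\text{for every gap }O,
\]
with constants $M_{O'}$ that do not depend on the choice of the functions $e_O$.
We may therefore also require that $\sum_{O'}M_{O'}\|e_{O'}\|_{L^1}<\infty$.

Fix $p$, and put $d(t)=\|\gamma(t)-\beta(t)\|+|\chi_p(t)|$.
This function vanishes outside the middle thirds of the gaps.
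Since $\|\gamma(t)-\beta(t)\|\le c\sum_{O'}\|e_{O'}\|_{L^1}|\chi_{O'}(t)|$, we have $[d]_O\to0$ as $|O|\to0$.
Let $t$ lie in no gap.
If the middle third of $O$ meets $[t-h,t+h]$, then $|O|\le3h$ and $O\subset[t-4h,t+4h]$.
Hence
\[
d(t)=0,\qquad \int_{t-h}^{t+h}d^2\,dr\le8h\sup_{|O|\le3h}[d]_O^2=o(h).
\]
Inside a gap, the map $t\mapsto g_t\in L^2$ is continuous, and by \eqref{e:chi} so are $\chi_p$ and $\gamma-\beta$.
The functions $a$, $\beta$ and $\beta^*$ are strongly continuous.
Thus, if $k$ is continuous, the three integrals
\[
\int_t^T\gamma\gamma^*\,dr,\qquad \int_t^T\big[a(Ax+f_\eta)-\gamma h\big]\,dr,\qquad \int_t^T\|h\|^2\,dr
\]
from step 2 of Proposition~\ref{p:transfer} can be differentiated at every $t$, the first in the strong sense, and each derivative is minus the integrand.
So \eqref{e:derivative} holds at every $t$, with a one-sided derivative at the left endpoint.
\qed

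\medskip\noindent
{\em Proof of necessity in R6 and of sharpness in R5.}
Suppose that $\mu$ is integrable on no left neighbourhood of $t_*\in(0,T]$, and let $\eps'>0$.
Choose $0\le t_0<t_1<\dots<t_*$ with
\[
t_*-t_j\le(\eps')^28^{-j},\qquad \int_{t_j}^{t_{j+1}}\mu\,dt>1 .
\]
Take $N_j=1$ and $W_j=2^{-1/2}$, with cells $[t_j,t_*]$ and gaps $(t_j,t_{j+1})$.
On the $j$th gap $O$, let $e_O$ be the normalization of $\min(\mu,n)^{1/2}$, where $n$ is so large that $\int_O\min(\mu,n)\ge1$.
Then $e_O^2\le\mu$ and $\delta\le2\eps'$.
By \eqref{e:diag},
\[
\tfrac12e_O(t)^2\le\|g_t\|^2\le e_O(t)^2\le\mu(t),\qquad t\in O .
\]
Proposition~\ref{p:transfer} gives a spurious solution with $P_2(t,t,t)\ge-\mu(t)I$, which completes the proof of R6.

For the same solution, $\Sigma(P)=\{t_*\}$ and $P(t)\ge-I$.
Since $\|\Gamma_t\|\le1$, \eqref{e:distance} gives $\|\hat P(t)-P(t)\|\le(1+2c\eps')^2$.
Taking $\mu\equiv\infty$ and $\eps'$ small completes the proof of R5.
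\qed

\appendix
\section*{Appendix. Proof of Lemma~\ref{l:mild}}
{\bf 1.} Let $\eta$ be an atomic history at time $s$, and let $\psi$ be a polynomial with coefficients in $\cD(A)$.
Then $P_t[(\psi(t),\eta)]$ is a finite sum of products of polynomials and absolutely continuous functions.
By the product rule and \eqref{e:compact}, its derivative is a.e.\ equal to
\[
\|F_t(\psi,\eta)\|^2-\|C\psi\|^2+2\re\big(\ell_t(\psi,\eta),\psi'-A\psi-f_\eta\big).
\]
By Definition~\ref{d:solution}, $\ell_t(\psi,\eta)$ is bounded in $t$.
So the first term is integrable, and
\begin{equation}\label{e:poly}\tag{A}
\begin{split}
P_s[(\psi(s),\eta)]&=\int_s^T\big(\|C\psi\|^2-\|F_t(\psi,\eta)\|^2\big)\,dt\\
&\qquad-2\re\int_s^T\big(\ell_t(\psi,\eta),\psi'-A\psi-f_\eta\big)\,dt .
\end{split}
\end{equation}

{\bf 2.} Let $(w(t),\eta)$ be the free evolution of $X=(x,\eta)$.
Approximate $(x,f_\eta)$ in $H\times L^1(s,T;H)$ by data in $\cD(A^2)\times C([s,T];\cD(A^2))$.
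The corresponding solutions lie in $C^1([s,T];\cD(A))$, where polynomials are dense.
We obtain polynomials $\psi_n$ such that $\psi_n\to w$ uniformly in $H$ and $\psi_n'-A\psi_n\to f_\eta$ in $L^1(s,T;H)$.

Apply \eqref{e:poly} to $\psi_n-\psi_{n'}$ with zero history.
As $P_0$ is bounded, the functions $t\mapsto F_t(\psi_n(t),\eta)$ form a Cauchy sequence in $L^2(s,T;U)$.
They converge pointwise to $\cF_sX$, because each $F_0(t)$ is a bounded operator.
Hence they converge to $\cF_sX$ in $L^2$.
Passing to the limit in \eqref{e:poly} with $\psi=\psi_n$ gives \eqref{e:mild}.
\qed

\end{document}
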